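\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R_{K,T}}
\newcommand{\Ins}{\mathcal S_{K,T}}
\newcommand{\SLE}{\textup{\textsc{SLE-UCB}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{A Short Proof of the Regret--Instability Trade-off\\ in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm with small regret cannot allocate its pulls predictably on every instance. For $K$ arms and $T$ rounds, let $\mathcal R_{K,T}$ be the worst-case regret and $\mathcal S_{K,T}$ the worst-case standard deviation of a pull count. Wang, Ye, and Zhong proved that their algorithm \SLE{} attains $\mathcal R_{K,T}\mathcal S_{K,T}=O(T^{3/2}\log K)$, and that the product is $\Omega(T^{3/2})$ whenever the regret is at most a small multiple of $T$. We give short proofs of both theorems, with better constants. For the upper bound, we run each arm alone until its index falls to a fixed level, chosen so that about $T$ pulls are used in expectation. Up to rounding, the variance of any pull count is at most the sum of the variances of these $K$ independent stopping times. Doob's inequality and Wald's identity then bound each term. The lower bound follows by integrating the Cram\'er--Rao inequality.
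\end{abstract}

\section{Introduction}

An adaptive experiment uses its own observations to divide a budget among alternatives, so two runs of the same experiment may divide the budget very differently. In the multi-armed bandit model, regret depends only on the expected pull counts and does not detect this variation. The variation matters, however, both to those who receive the allocation and to those who analyze the data afterwards.

Concentration of pull counts has long been linked to valid inference \citep{lai1982}, and has been studied in detail for UCB algorithms \citep{kalvit2021,fan2022,han2024}. \citet{chenlu2026} showed that it conflicts with small regret. Write $\Reg$ for the worst-case regret and $\Ins$ for the worst-case standard deviation of a pull count. Under regularity conditions, they proved that sublinear regret forces $\Reg\Ins=\Omega(T^{3/2})$ as $T\to\infty$. \citet{wang2026} extended this bound to finite horizons. They also designed Stabilized Lower-Envelope UCB (\SLE), and their main theorem shows that it satisfies
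\[
\Reg\Ins=O(T^{3/2}\log K)
\]
for every value of its tuning parameter.

The difficult part of that theorem is to bound the variance of a pull count without losing a power of $K$. The proof of \citet{wang2026}, the only one we know of, studies how the whole allocation responds to a change in one reward. It identifies the algorithm with an offline sorting rule and separates off the variance due to tie-breaking. It then follows a resampled reward through the indices of its arm, the count of that arm, and the counts of all other arms, and sums the $KT$ influences by the Efron--Stein inequality. We show that this sensitivity analysis can be avoided.

\vspace{4pt}
\noindent\textbf{Contributions.}
We reprove both theorems of \citet{wang2026}, for the same algorithm and the full range of parameters.
\begin{itemize}[leftmargin=*]
\item \textbf{Instability from independent stopping times.} Stop each arm when its index falls to a suitable deterministic level. Up to rounding, the count of arm $i$ lies between its own stopping time and the budget left by the other stopping times. These two endpoints have the same mean, which reduces the problem to a single arm (Lemma~\ref{lem:decoupling}). For a single arm, one comparison of two indices suffices (Lemma~\ref{lem:onearm}). This reduction is the main simplification.

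\item \textbf{No clipping-bias estimate.} \SLE{} clips its rewards. We work on one event on which the raw rewards concentrate and none is clipped, so the moments of clipped rewards are never needed.

\item \textbf{A one-step lower bound.} We differentiate an expected pull count with respect to one mean. This replaces a recursively defined chain of instances, a two-point testing lemma, and an appeal to the minimax regret bound.
\end{itemize}

Several ingredients come from earlier work. From \citet{wang2026} we keep the last-pull argument for regret, the choice of a least-pulled arm in the lower bound, and three observations about \SLE: it selects the largest index values, its envelope is attained at a sample size comparable to the current one, and its stabilizer turns index differences into count differences. We prove each in the form needed. Viewing an index policy as an interleaving of monotone sequences is classical \citep{weber1992}, as is imposing a budget only in expectation \citep{whittle1988}. \citet{han2024} analyze UCB through the common index level of a noiseless system, and \citet{li2025} and \citet{zhou2026} use single-arm crossing times to study pure exploration and greedy policies. For the lower bound, \citet{chenlu2026} already explain their result through the derivative of the expected count, and our proof makes that explanation exact. \citet{deb2026} use a similar score bound for replicable bandits.

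\vspace{4pt}
\noindent\textbf{Organization.}
The model is in Section~\ref{sec:model} and the two theorems are in Section~\ref{sec:results}. Sections~\ref{sec:concentration}--\ref{sec:instability} prove the upper bound, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} notes what is left open.

\section{Model and performance metrics}
\label{sec:model}

\noindent\textbf{Multi-armed bandits.}
Throughout, $2\le K<T$. The $n$-th pull of arm $j\in[K]$ returns $X_{j,n}$. All these variables are independent, and those of arm $j$ share a distribution with mean $\mu_j$. Constants $M,\sigma>0$ are fixed.

\begin{assumption}[Bounded means and sub-Gaussian rewards]
\label{ass:rewards}
For all $j\in[K]$ and $u\in\mathbb R$, we have $|\mu_j|\le M$ and $\E e^{u(X_{j,1}-\mu_j)}\le e^{\sigma^2u^2/2}$.
\end{assumption}

\noindent\textbf{Online learning and objective.}
An algorithm pulls one arm per round, using past observations and independent internal randomness. Let $N_j(t)$ count the pulls of arm $j$ in the first $t$ rounds, and put $N_j=N_j(T)$. We write $\mu^\star=\max_j\mu_j$ and $\sd(\cdot)=\sqrt{\Var(\cdot)}$.

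\begin{definition}[Worst-case regret and instability]
With suprema over all instances that satisfy Assumption~\ref{ass:rewards},
\[
\Reg=\sup\ \sum_{j=1}^K(\mu^\star-\mu_j)\,\E N_j,
\qquad
\Ins=\sup\ \max_{j\in[K]}\sd(N_j).
\]
\end{definition}

\section{Fundamental limit and Stabilized Lower-Envelope UCB}
\label{sec:results}

\subsection{$K$-armed lower bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
Every algorithm with $\Reg\le MT/2$ satisfies
\[
\Reg\Ins\ge\frac{\sigma}{16}\,T^{3/2}.
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. This implies the lower bound of \citet[Section~3.1]{wang2026}, which assumes $\Reg\le MT/8$ and has a smaller constant that depends on both $M$ and $\sigma$.

\subsection{Stabilized Lower-Envelope UCB}

We recall the algorithm of \citet{wang2026}. Given $\alpha\ge1$, set
\[
\iota=\sqrt{\log(KT)},\qquad B=M+4\sigma\iota,\qquad \beta=8B\iota,\qquad \lambda=\alpha\beta\sqrt{K/T}.
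\]
Clip each reward to $[-B,B]$, and let $\overline Y_j(s)$ be the average of the first $s$ clipped rewards of arm $j$. The index of this arm after $n$ pulls is
\begin{equation}
\label{eq:index}
I_j(n)=\min_{1\le s\le n}\Big\{\overline Y_j(s)+\frac{\beta}{\sqrt s}\Big\}+\lambda\log\frac Tn,
\qquad 1\le n\le T.
\end{equation}
It depends only on the first $n$ rewards of arm $j$ and is strictly decreasing in $n$. After one pull of every arm, \SLE{} pulls in round $t$ an arm that maximizes $I_j(N_j(t-1))$. \citet{wang2026} break ties by a random priority order. Our proof allows any tie-breaking rule.

\subsection{Achievability}

\begin{theorem}[Guarantees for \SLE]
\label{thm:upper}
For all $2\le K<T$ and $\alpha\ge1$, \SLE{} satisfies
\begin{align}
\Reg&\le\min\Big\{2MT,\ \big(2+\alpha\log(K+1)\big)\beta\sqrt{KT}\Big\},\label{eq:regret}\\
\Ins&\le2\sqrt{K+1}+\frac{6\sigma T}{\alpha\beta\sqrt K}.\label{eq:instability}
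\end{align}
In particular, $\Reg\Ins\le\big(4M+12\sigma+6\sigma\log(K+1)\big)T^{3/2}$.
\end{theorem}

\begin{proof}
Sections~\ref{sec:regret} and~\ref{sec:instability} prove \eqref{eq:regret} and \eqref{eq:instability}. For the product, multiply the first term of \eqref{eq:instability} by the first bound in \eqref{eq:regret} and the second term by the second bound. Then use $K+1\le T$ and $\alpha\ge1$.
\end{proof}

The theorem of \citet[Section~3.3]{wang2026} has $5+\alpha\log(2K)$, $2\sqrt T$, and $18\sqrt2$ in place of $2+\alpha\log(K+1)$, $2\sqrt{K+1}$, and $6$. Theorem~\ref{thm:upper} therefore implies it term by term.

\section{Concentration}
\label{sec:concentration}

Fix an instance, and let $W_j(n)=\sum_{s=1}^n(X_{j,s}-\mu_j)$ be the centered walk of the raw rewards of arm $j$.

\begin{lemma}[Good event]
\label{lem:good}
There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le(KT)^{-6}$ on which, for all $j\in[K]$ and $n\in[T]$,
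\[
\overline Y_j(n)=\mu_j+\frac{W_j(n)}n
\qquad\text{and}\qquad
\frac{|W_j(n)|}n\le\frac{\beta}{8\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $|W_j(n)-W_j(m)|\le4\sigma\iota\sqrt{n-m}$ for all $j$ and $0\le m<n\le T$. By the sub-Gaussian tail bound, each of these $KT(T+1)/2$ inequalities fails with probability at most $2e^{-8\iota^2}=2(KT)^{-8}$. This gives the probability bound. Taking $m=n-1$ shows that $|X_{j,n}|\le B$, so no reward is clipped. Taking $m=0$ gives the second claim, since $4\sigma\iota\le B\le\beta/8$.
\end{proof}

We also use two textbook facts. For a random walk $W$ with i.i.d.\ centered steps of variance $v$ and a bounded stopping time $\tau$, Doob's $L^2$ inequality gives $\E\max_{n\le\tau}W(n)^2\le4\,\E W(\tau)^2$, and Wald's second identity gives $\E W(\tau)^2=v\,\E\tau$ \citep[Chapter~4]{durrett2019}. Assumption~\ref{ass:rewards} implies $v\le\sigma^2$. Hence every bounded stopping time for the rewards of arm $j$ satisfies
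\begin{equation}
\label{eq:doob}
\Big\|\max_{n\le\tau}|W_j(n)|\Big\|_2\le2\sigma\sqrt{\E\tau}.
\end{equation}

\section{Regret analysis}
\label{sec:regret}

\begin{proof}[Proof of \eqref{eq:regret}]
Every gap is at most $2M$, which gives the bound $2MT$. Now suppose that $\mathcal G$ holds, and put $n_j=N_j-1$. The index of an optimal arm is always at least $\mu^\star$. So if $n_j\ge1$, the last pull of arm $j$ shows that
\[
\mu^\star\le I_j(n_j)\le\mu_j+\frac{9\beta}{8\sqrt{n_j}}+\lambda\log\frac T{n_j}.
\]
Multiplying by $n_j$ and summing, we obtain
\[
\sum_j(\mu^\star-\mu_j)n_j
\le\frac{9\beta}8\sum_j\sqrt{n_j}+\lambda\sum_{j:\,n_j\ge1}n_j\log\frac T{n_j}
\le\frac98\beta\sqrt{KT}+\lambda T\log(K+1).
\]
The last step uses Cauchy--Schwarz and the fact that the probability vector $(n_1,\dots,n_K,K)/T$ has entropy at most $\log(K+1)$. The $K$ initial pulls and the event $\mathcal G^c$ add at most $2MK+2MT(KT)^{-6}\le4MK\le\frac12\beta\sqrt{KT}$ to the expected regret. Since $\lambda T=\alpha\beta\sqrt{KT}$, the bound follows.
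\end{proof}

\section{Instability analysis}
\label{sec:instability}

For a level $x\in\mathbb R$, define
\[
\tau_j(x)=1+\#\{1\le n<T: I_j(n)>x\}.
\]
Because the index decreases, $\tau_j(x)$ is the first $n$ with $I_j(n)\le x$, capped at $T$. It is thus a stopping time for the rewards of arm $j$, and $\tau_1(x),\dots,\tau_K(x)$ are independent. We first bound the variance of a pull count in terms of these times, and then bound the variance of each time.

\subsection{Reduction to independent arms}

\begin{lemma}[Decoupling]
\label{lem:decoupling}
There is a deterministic level $c$ such that $\sum_j\E\tau_j(c)\le T$ and, for every arm $i$,
\[
\sd(N_i)\le1+\bigg(\sum_{j=1}^K\Big(\sd(\tau_j(c))+\frac12\Big)^2\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function $\tau_j$ is nonincreasing and right-continuous. Its left limit is $\tau_j(x-)=1+\#\{1\le n<T:I_j(n)\ge x\}$, which is at most $\tau_j(x)+1$ because the index decreases strictly. The function $F(x)=\sum_j\E\tau_j(x)$ goes from $KT>T$ down to $K<T$, so some $c$ satisfies $F(c)\le T\le F(c-)$. Choose $p\in[0,1]$ so that the independent variables
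\[
Z_j=(1-p)\,\tau_j(c)+p\,\tau_j(c-)
\qquad\text{satisfy}\qquad
\sum_j\E Z_j=T.
\]

Let $L=\max_jI_j(N_j(T-1))$ be the winning index in round $T$. The winning index never increases from one round to the next, so $I_j(n)\ge L$ for $1\le n<N_j$. For $n\ge N_j$ we have $I_j(n)\le I_j(N_j(T-1))\le L$. Hence
\[
\tau_j(L)\le N_j\le\tau_j(L-)\qquad\text{for every }j.
\]
Put $\widetilde Z_i=T-\sum_{j\ne i}Z_j$, and recall that $N_i=T-\sum_{j\ne i}N_j$.
\begin{itemize}[nosep]
\item If $L>c$, then $N_j\le\tau_j(c)\le Z_j$ for all $j$, so $\widetilde Z_i\le N_i\le Z_i$.
\item If $L<c$, then $N_j\ge\tau_j(c-)\ge Z_j$ for all $j$, so $Z_i\le N_i\le\widetilde Z_i$.
\item If $L=c$, then $|N_i-Z_i|\le1$.
\end{itemize}
By the choice of $p$, the variables $Z_i$ and $\widetilde Z_i$ have the same mean $z$. In every case $|N_i-z|\le1+\max\{|Z_i-z|,|\widetilde Z_i-z|\}$. Taking $L^2$ norms and using independence gives
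\[
\sd(N_i)\le\|N_i-z\|_2\le1+\big(\Var Z_i+\Var\widetilde Z_i\big)^{1/2}=1+\Big(\sum_j\Var Z_j\Big)^{1/2}.
\]
Finally, $Z_j-\tau_j(c)$ lies in $[0,1]$, so $\sd(Z_j)\le\sd(\tau_j(c))+1/2$.
\end{proof}

\subsection{Bound for one arm}

\begin{lemma}[First-passage variance]
\label{lem:onearm}
For every arm $j$ and level $x$,
\[
\sd(\tau_j(x))\le\frac65+\frac{6\sigma}{\lambda}\sqrt{\E\tau_j(x)}.
\]
\end{lemma}

\begin{proof}
Omit $j$ and $x$ from the notation, and let primes refer to an independent copy of all the rewards. By symmetry, $\Var\tau=\frac12\E(\tau'-\tau)^2=\E(\tau'-\tau)_+^2$.

Suppose that $\mathcal G\cap\mathcal G'$ holds and $\tau'>\tau$. Put $n=\tau'-1\ge\tau$, so that $I(\tau)\le x<I'(n)$. Let $s\le\tau$ attain the minimum in $I(\tau)$, and bound the minimum in $I'(n)$ by its last term. This gives
\begin{equation}
\label{eq:key}
\Big(\frac\beta{\sqrt s}-\frac\beta{\sqrt n}\Big)+\lambda\log\frac n\tau
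\le\frac{|W(s)|}s+\frac{|W'(n)|}n.
\end{equation}
Both terms on the left are nonnegative, and we use them in turn. Keeping only the first and applying Lemma~\ref{lem:good} gives $7/\sqrt s\le9/\sqrt n$, so $n\le2s$. Keeping only the second and multiplying by $n$ then gives
\[
\lambda(n-\tau)\le\lambda n\log\frac n\tau\le2|W(s)|+|W'(n)|.
\]
Since $s\le\tau$ and $n\le\tau'$, we conclude that on every outcome
\[
(\tau'-\tau)_+\le1+\frac2\lambda\max_{m\le\tau}|W(m)|+\frac1\lambda\max_{m\le\tau'}|W'(m)|+T\,\mathbf 1_{(\mathcal G\cap\mathcal G')^c}.
\]
Take $L^2$ norms and apply \eqref{eq:doob} to both maxima. The last term has norm at most $\sqrt2\,T(KT)^{-3}<1/5$.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of \eqref{eq:instability}]
Insert Lemma~\ref{lem:onearm} into Lemma~\ref{lem:decoupling}. By the triangle inequality in $\mathbb R^K$,
\[
\sd(N_i)\le1+1.7\sqrt K+\frac{6\sigma}\lambda\Big(\sum_j\E\tau_j(c)\Big)^{1/2}
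\le2\sqrt{K+1}+\frac{6\sigma\sqrt T}{\lambda}.
\]
Here $1+1.7\sqrt K\le\sqrt{1+1.7^2}\,\sqrt{1+K}\le2\sqrt{K+1}$ by Cauchy--Schwarz. Substituting $\lambda=\alpha\beta\sqrt{K/T}$ proves \eqref{eq:instability}.
\end{proof}

\begin{remark}[Why no power of $K$ is lost]
Adding the standard deviations in Lemma~\ref{lem:onearm} would produce $\sum_j\sqrt{\E\tau_j(c)}$, which can be of order $\sqrt{KT}$. At a deterministic level the stopping times are independent, so their variances add and we get $\sqrt T$. Defining the level through the exact expected counts ensures that there is no bias to estimate.
\end{remark}

\section{Proof of the $K$-armed lower bound}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let all rewards be Gaussian with variance $\sigma^2$. When every mean equals $-M$, some arm $j$ has $\E N_j\le T/K\le T/2$. For $\Delta\in[0,2M]$, raise the mean of this arm to $-M+\Delta$ and set $h(\Delta)=\E_\Delta N_j$. All these instances satisfy Assumption~\ref{ass:rewards}.

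The count $N_j$ is a bounded function of $(X_{j,1},\dots,X_{j,T})$ and of independent variables whose law does not depend on $\Delta$. The derivative in $\Delta$ of the log-density of this Gaussian vector is $W_j(T)/\sigma^2$, which has mean zero and variance $T/\sigma^2$. Differentiating under the integral and applying Cauchy--Schwarz gives the Cram\'er--Rao inequality
\[
h'(\Delta)=\Cov_\Delta\Big(N_j,\frac{W_j(T)}{\sigma^2}\Big)\le\frac{\Ins\sqrt T}{\sigma}.
\]
Each pull of an arm other than $j$ costs $\Delta$. Integrating from $h(0)\le T/2$, we therefore get
\[
\Reg\ge\Delta\big(T-h(\Delta)\big)\ge\frac{\Delta T}2-\frac{\Delta^2\,\Ins\sqrt T}{\sigma}
\qquad\text{for all }\Delta\in[0,2M].
\]
Taking $\Delta$ small shows that $\Reg>0$. Now take $\Delta=4\Reg/T$, which is at most $2M$ by hypothesis. The inequality becomes $\Reg\ge2\Reg-16\Reg^2\Ins/(\sigma T^{3/2})$, and dividing by $\Reg$ proves the theorem.
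\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The instability bound for \SLE{} reduces to a first-passage estimate for one random walk, and the lower bound reduces to one covariance identity. Lemma~\ref{lem:decoupling} uses only that the index sequences are independent and strictly decreasing, so it applies to any index policy with those two properties. Our proofs improve the constants of \citet{wang2026}, but they do not close the factor $\log K$ between the upper and lower bounds.

\end{document}
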